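\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Fb}{\overline F}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
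\newtheorem{remark}[theorem]{Remark}

\title{An exactly optimal inertial forward-backward method\\ for relaxed nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine how close $K$ proximal steps can come to the global minimum of $f+g$, where $g$ has a Lipschitz gradient and $f$ is any proper lower semicontinuous function that is bounded below. A method may return several weighted points; it is charged the average of $f$ plus the value of $g$ at the average point. For each prescribed $K$ we give an explicit inertial method with one gradient and one proximal step per iteration. In high dimension no method, deterministic or randomized, has a smaller worst-case error, even if it knows $g$ completely. When $g$ is convex with $L$-Lipschitz gradient and a global minimizer lies within distance $R$ of the starting point, this error is $\frac12LR^2((1+\tau^2)^K-1)\sim\pi^2LR^2/(8K)$, where $\tau$ is the least positive root of $\operatorname{Im}(1+\ii\tau)^K=1$. A similar formula holds for nonconvex $g$, with a positive limit. When $g$ is strongly convex with condition number $\kappa$ and only proximal steps are counted, the infimum of the attainable linear rates is $((\kappa-1)/(\kappa+1))^2$. We also obtain a conditional gradient method that is exactly optimal among deterministic methods, for high-dimensional convex sets contained in a known ball.
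\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\Rn}F(x)=f(x)+g(x),
\end{equation}
in which $f$ is proper and lower semicontinuous (lsc) and $\nabla g$ is Lipschitz continuous. Under the Kurdyka-\L ojasiewicz property, bounded sequences produced by many splitting methods converge to stationary points of $F$; see, e.g.,~\cite{ABS,iPiano,LiPong}. Wang and Wang~\cite{WW} proved this for BiFRB, a Bregman inertial version of the forward-reflected-backward method of Malitsky and Tam~\cite{MT} that admits Nesterov's inertial parameters. They then asked whether there is an optimal way to accelerate~\cite[Section 8]{WW}. For convex problems such questions have exact answers: methods are known whose worst-case error equals a lower bound valid for all first-order methods~\cite{KF,Drori,OptISTA,UTDT}. The analysis of the composite ones depends on the convexity of $f$.

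\emph{Our aim is to find the optimal scheme when $f$ is not convex, with progress measured against the global minimum of~\eqref{problem}.}

The question in~\cite{WW} does not fix a criterion, and a global one needs some care. No deterministic method that returns a single point improves on the worst-case guarantee of one forward-backward step (Proposition~\ref{prop:few}). We therefore let a method return points $x_i$ with weights $\pi_i\geq0$ summing to one, and charge it the relaxed value
\begin{equation}\label{relaxed}
\Fb(\pi)=\sum_i\pi_if(x_i)+g\Big(\sum_i\pi_ix_i\Big).
\end{equation}
If $f$ is convex, this dominates the value of $F$ at the average point. If $f$ is the indicator of the $r$-sparse vectors, then $K$ points average to a $Kr$-sparse vector, whose loss is compared with that of the best $r$-sparse one. Global guarantees for thresholding methods take this form~\cite{JTK,LB}.

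The \emph{main results} are as follows. Let $f$ be bounded below, let the curvature of $g$ lie in $[-\rho,L]$ with $\rho\geq0$ and $L>0$, and fix the number $K$ of iterations. Define
\begin{equation}\label{Gamma}
\Gamma_K=(L+\rho)(1+\tau^2)^K-L,\quad\text{where }\tau>0\text{ is least with }\operatorname{Im}(1+\ii\tau)^K=\sqrt{\frac{L}{L+\rho}}.
\end{equation}
Algorithm~\ref{alg} uses $K$ gradients and $K$ proximal steps, and its output satisfies
\[
(\forall x\in\Rn)\quad\Fb(\hat\pi)\leq F(x)+\frac{\Gamma_K}{2}\norm{x-x_0}^2
\]
(Theorem~\ref{thm:upper}). \emph{For every $K$, $L$ and $\rho$, no smaller dimension-free constant is possible}, even for randomized methods that know $g$ completely (Theorem~\ref{thm:lower}). For convex $g$ one has $\Gamma_K\sim\pi^2L/(4K)$. In particular, no stepsizes or inertial parameters give BiFRB with a radial kernel the rate $O(1/K^2)$ in this criterion. For strongly convex $g$ with condition number $\kappa$, the optimal linear rate per proximal step is $((\kappa-1)/(\kappa+1))^2$, the rate of optimally tuned gradient descent (Theorem~\ref{thm:rate}); the method that approaches it also evaluates $\nabla g^*$. Finally, the same construction gives the exact deterministic complexity of smooth convex minimization by linear minimization oracles, over high-dimensional sets in a known ball (Corollary~\ref{cor:FW}).

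The closest earlier results concern orders of magnitude. For the Frank-Wolfe method~\cite{FW}, the rate $1/K$ is optimal up to a constant factor~\cite{Jaggi,Lan}. Allen-Zhu, Hazan, Hu and Li~\cite{AHHL} average long projected steps onto low-rank matrices. Garber~\cite{Garber} studies convex composite problems with weak proximal oracles, which include proximal steps restricted to a set containing the solutions. He recovers the complexity of the proximal gradient method and shows that such oracles do not support acceleration. So the failure of acceleration in models of this kind was known. What we add are the exact minimax error, an explicit method attaining it, and the exact linear rate; we know of no earlier result of this type for either oracle. For lower bounds on stationarity, a different criterion, see~\cite{Barrier}.

Section~\ref{sec:prelim} fixes the notation and the oracle model. Section~\ref{sec:method} presents and analyzes the method, and Section~\ref{sec:lower} proves that it is optimal. Strongly convex $g$ is treated in Section~\ref{sec:rate}. Section~\ref{sec:appl} contains applications, and Section~\ref{sec:end} lists open questions.

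\section{Notation and preliminaries}\label{sec:prelim}
We work in $\Rn$ with the Euclidean inner product and norm. The indicator function of a set $D$ is $\delta_D$, the Fenchel conjugate of $G$ is $G^*$, and $\partial$ is the convex subdifferential. For $t>0$,
\[
\prox_{tf}(a)=\argmin_{x\in\Rn}\Big\{f(x)+\frac1{2t}\norm{x-a}^2\Big\}.
\]
This set is nonempty if $f$ is proper, lsc and bounded below.

\begin{defn}
A \emph{mixture} $\pi$ is a finite family of points $x_i\in\Rn$ with weights $\pi_i>0$ summing to one. We write $\E_\pi\varphi(x)=\sum_i\pi_i\varphi(x_i)$ and $m(\pi)=\sum_i\pi_ix_i$, so that $\Fb(\pi)=\E_\pi f(x)+g(m(\pi))$. On one-point mixtures $\Fb$ agrees with $F$.
\end{defn}

\begin{defn}\label{def:method}
A \emph{$K$-step method} is given $x_0$ and a complete description of $g$. It makes $K$ adaptive queries $(a_k,t_k)\in\Rn\times(0,\infty)$, each answered by a point of $\prox_{t_kf}(a_k)$ and the value of $f$ there. It then outputs a mixture. A \emph{randomized} method may in addition depend, measurably, on a random seed.
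\end{defn}

Neither the queries nor the output need lie in the span of earlier answers. We shall use Moreau's description of smooth convex functions.

\begin{fact}[{see \cite[Theorem 18.15]{BC}}]\label{fact:moreau}
Let $G:\Rn\to\R$ and $\frac12\norm\cdot^2-G$ be convex. Then there is a proper lsc convex $\psi$ with
\[
G(u)=\min_{v\in\Rn}\Big\{\psi(v)+\frac12\norm{u-v}^2\Big\},\qquad G^*=\psi^*+\frac12\norm\cdot^2.
\]
The minimum is attained at $v=u-\nabla G(u)$, and $\nabla G(u)\in\partial\psi(u-\nabla G(u))$.
\end{fact}

\section{The OiFB method and its global guarantee}\label{sec:method}
\subsection{The OiFB method}
\begin{assumption}\label{ass}
(i) $f:\Rn\to(-\infty,\infty]$ is proper, lsc and bounded below.

(ii) $g:\Rn\to\R$ is differentiable, and $g+\frac\rho2\norm\cdot^2$ and $\frac L2\norm\cdot^2-g$ are convex, where $L>0$ and $\rho\geq0$.
\end{assumption}
If $\nabla g$ is $L$-Lipschitz, then (ii) holds with $\rho=L$, and with $\rho=0$ when $g$ is also convex. The lower bound on $f$ serves only to make the proximal steps solvable.

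Fix $K\geq1$, and put $\ell=L+\rho$ and $\zeta=\sqrt{L/\ell}\in(0,1]$. On $[0,\pi/(2K))$ the function $\theta\mapsto\sin(K\theta)/\cos^K\theta$ increases strictly from $0$ to a limit greater than $1$. So there is exactly one $\theta$ in this interval with
\begin{equation}\label{theta}
\sin(K\theta)=\zeta\cos^K\theta,
\end{equation}
and $\tau=\tan\theta$ is the number in~\eqref{Gamma}. For $0\leq k\leq K$ define real numbers by
\[
C_k+\ii S_k=(1+\ii\tau)^{K-k},\qquad r_k=C_k^2+S_k^2=(1+\tau^2)^{K-k}.
\]
Then $C_k>0$, $S_k\geq0$, $S_0=\zeta$, $(C_K,S_K)=(1,0)$, and $\Gamma_K=\rho+\ell(r_0-1)$. The parameters of the method are
\[
\lambda_k=\tau C_k,\qquad\beta_k=\frac{\tau r_k}{C_k},\qquad\alpha_k=\frac{S_k}{r_k},\qquad\nu_k=\frac{\tau C_k}{r_k},\qquad A_k=\frac{C_k^2}{r_k}=\frac{\lambda_k}{\beta_k},
\]
and, for $k\leq K-1$,
\[
B_k=1-\alpha_{k+1},\qquad b_k=\min\{A_k,B_k\}.
\]
Given a starting point $x_0$, we normalize the data by
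\begin{align*}
G(y)&=\frac1\ell\Big(g(x_0+y)-g(x_0)-\ip{\nabla g(x_0)}y+\frac\rho2\norm y^2\Big),\\
\Phi(y)&=\frac1\ell\big(f(x_0+y)+\ip{\nabla g(x_0)}y\big).
\end{align*}
Both $G$ and $\frac12\norm\cdot^2-G$ are convex, $G(0)=0$ and $\nabla G(0)=0$. Here is the optimal inertial forward-backward (OiFB) method.

\begin{algorithm}[OiFB]\label{alg}~

1. Initialization: Pick $x_0\in\Rn$ and $K\geq1$. Set $p_0=z_0=v_0=E_0=0\in\Rn$.

2. For $k=1,\dots,K$, take the backward step
\begin{align}
w_k&=p_{k-1}-\beta_kz_{k-1},\label{alg:w}\\
y_k&\in\argmin_{y\in\Rn}\Big\{\Phi(y)+\zeta\ip{w_k}y+\frac{\zeta\beta_k}2\norm y^2\Big\},\label{alg:y}
\end{align}
and, if $k<K$, the forward step and the inertial update
\begin{align}
u_k&=\Big(1-\frac{\nu_k}{b_k}\Big)v_{k-1}+w_k+\beta_ky_k+\frac{E_{k-1}}{\nu_k},\label{alg:u}\\
v_k&=v_{k-1}+\frac{b_k}{B_k}\big(u_k-\nabla G(u_k)-v_{k-1}\big),\qquad d_k=B_kv_k-B_{k-1}v_{k-1},\label{alg:v}\\
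p_k&=w_k+\beta_ky_k-\frac{d_k}{A_k},\qquad E_k=\nu_k\Big(\frac1{b_k}-\frac1{A_k}\Big)d_k,\label{alg:p}\\
z_k&=z_{k-1}+\alpha_k(p_k-p_{k-1}).\label{alg:z}
\end{align}

3. Output the mixture $\hat\pi$ of the points $x_k=x_0+y_k$ with weights $\lambda_k/\zeta$, $1\leq k\leq K$.
\end{algorithm}

\begin{remark}
In the original variables,~\eqref{alg:y} reads
\[
x_k\in\prox_{t_kf}\Big(x_0+z_{k-1}-t_k\big(\nabla g(x_0)+\ell\zeta p_{k-1}\big)\Big),\qquad t_k=\frac1{\ell\zeta\beta_k}.
\]
The gradient is evaluated at $x_0$ and at $x_0+u_1,\dots,x_0+u_{K-1}$. The vector $p_k$ is a surrogate for $\nabla G(u_k)$, and $E_k$ carries the discrepancy to the next iteration; see~\eqref{feedback}. Thus the momentum in~\eqref{alg:z} is a difference of gradients, as is the reflection term of~\cite{MT,WW}. For $K=1$ the method is a forward-backward step of size $1/L$.
\end{remark}

\subsection{Parameter rules and an energy identity}
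Multiplying and dividing by $1+\ii\tau$ gives, for $1\leq k\leq K$,
\begin{align}
C_{k-1}&=C_k-\tau S_k,&S_{k-1}&=S_k+\tau C_k,\label{rot1}\\
\frac{C_k}{r_k}&=\frac{C_{k-1}+\tau S_{k-1}}{r_{k-1}},&\frac{S_k}{r_k}&=\frac{S_{k-1}-\tau C_{k-1}}{r_{k-1}}.\label{rot2}
\end{align}

\begin{lemma}\label{lem:param}
The following hold:

(i) $\sum_{k=1}^K\lambda_k=\zeta$ and $\sum_{k=1}^K\lambda_k\beta_k=r_0-1$.

(ii) $\nu_k=\alpha_k-\alpha_{k+1}=B_k-B_{k-1}$ for $1\leq k<K$. Moreover, $B_{K-1}=1$, $b_{K-1}=A_{K-1}$ and $\sum_{k=1}^{K-1}\nu_k\leq1$.

(iii) $\nu_k\leq b_k\leq B_k$ and $b_k\leq A_k\leq2b_k$ for $1\leq k<K$.
\end{lemma}
\begin{proof}
(i) We have $\lambda_k=S_{k-1}-S_k$ and $\lambda_k\beta_k=\tau^2r_k=r_{k-1}-r_k$.

(ii) The first claim is the second identity in~\eqref{rot2}. The others follow from $\alpha_K=0$, $A_k\leq1$ and $0\leq\alpha_k\leq S_k/\sqrt{r_k}\leq1$.

(iii) By~\eqref{rot1}, $C_k^2\geq C_0^2=r_0-\zeta^2\geq\tau^2$, so $A_k\geq\nu_k$. Also $B_k=B_{k-1}+\nu_k\geq\nu_k$. Finally,
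$A_k=1-S_k^2/r_k\leq2(1-S_k/\sqrt{r_k})\leq2(1-\alpha_k)\leq2B_k$.
\end{proof}

The next lemma is the algebraic core of both the upper and the lower bound.

\begin{lemma}[energy identity]\label{lem:energy}
Let $\tilde y_1,\dots,\tilde y_K\in\Rn$ and $p_0=z_0=0$. For $1\leq k\leq K$ define $w_k$ by~\eqref{alg:w}, put $p_k=w_k+\beta_k\tilde y_k$, and define $z_k$ by~\eqref{alg:z}. Then
\begin{gather}
p_K=\sum_{k=1}^K\lambda_k\tilde y_k,\qquad z_K=\sum_{k=1}^K\lambda_kw_k=\sum_{k=1}^{K-1}\nu_kp_k,\label{sums}\\
\sum_{k=1}^K\lambda_k\Big(\ip{w_k}{\tilde y_k}+\frac{\beta_k}2\norm{\tilde y_k}^2\Big)=\frac12\norm{p_K}^2+\frac12\norm{z_K}^2.\label{energy}
\end{gather}
\end{lemma}
\begin{proof}
The recursion says that
\begin{equation}\label{increments}
p_k-p_{k-1}=\beta_k(\tilde y_k-z_{k-1}),\qquad z_k-z_{k-1}=\frac{\tau S_k}{C_k}(\tilde y_k-z_{k-1}).
\end{equation}
Put $P_k=p_k-S_kz_k$ and $Q_k=C_kz_k$, so that $(P_0,Q_0)=(0,0)$ and $(P_K,Q_K)=(p_K,z_K)$. By~\eqref{increments} and~\eqref{rot1},
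\[
P_k=P_{k-1}+\tau C_k\tilde y_k,\qquad Q_k=Q_{k-1}+\tau S_k\tilde y_k.
\]
This gives the formula for $p_K$. Since $C_kS_{k-1}-S_kC_{k-1}=\tau r_k$, we also have
\[
C_kP_{k-1}+S_kQ_{k-1}=C_kp_{k-1}-\tau r_kz_{k-1}=C_kw_k.
\]
Hence $\frac12(\norm{P_k}^2+\norm{Q_k}^2)$ changes at step $k$ by $\tau C_k\ip{w_k}{\tilde y_k}+\frac12\tau^2r_k\norm{\tilde y_k}^2$, which proves~\eqref{energy}. Next, $W_k=C_kQ_k-S_kP_k$ satisfies
\[
W_k=C_kQ_{k-1}-S_kP_{k-1}=W_{k-1}+\tau(S_kQ_{k-1}+C_kP_{k-1})=W_{k-1}+\lambda_kw_k,
\]
with $W_0=0$ and $W_K=z_K$. The last equality in~\eqref{sums} follows by summing~\eqref{alg:z} by parts and using Lemma~\ref{lem:param}(ii).
\end{proof}

\subsection{An abstract duality estimate}
The following estimate concerns the smooth part alone and allows arbitrary vectors $y_k$. Treating the two oracles as players in a Fenchel game is familiar from conditional gradient methods~\cite{AW}.

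\begin{proposition}\label{prop:abstract}
Let Assumption~\ref{ass}(ii) hold, and run step 2 of Algorithm~\ref{alg} with arbitrary $y_1,\dots,y_K\in\Rn$ in place of~\eqref{alg:y}. Then
\begin{equation}\label{abstract}
G\Big(\sum_{k=1}^K\lambda_ky_k\Big)+G^*\Big(\sum_{k=1}^K\lambda_kw_k\Big)\leq\sum_{k=1}^K\lambda_k\Big(\ip{w_k}{y_k}+\frac{\beta_k}2\norm{y_k}^2\Big).
\end{equation}
\end{proposition}
\begin{proof}
Set $d_K=0$ and $\tilde y_k=y_k-d_k/\lambda_k$. By~\eqref{alg:p}, $p_k=w_k+\beta_k\tilde y_k$ for $k<K$. Define $p_K$ by the same formula and $z_K$ by~\eqref{alg:z}, so that Lemma~\ref{lem:energy} applies. Denote the right side of~\eqref{abstract} by $T$. Expanding each term about $\tilde y_k$ and using~\eqref{energy}, we get
\begin{equation}\label{T}
T=\frac12\norm{p_K}^2+\frac12\norm{z_K}^2+\sum_{k=1}^{K-1}\Big(\ip{p_k}{d_k}+\frac{\norm{d_k}^2}{2A_k}\Big).
\end{equation}

For $1\leq k<K$ write $g_k=\nabla G(u_k)$ and $s_k=u_k-g_k$. By~\eqref{alg:v},
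\begin{equation}\label{dk}
d_k=b_ks_k-(b_k-\nu_k)v_{k-1}.
\end{equation}
Solving for $s_k$ and using~\eqref{alg:u} and~\eqref{alg:p} yields
\begin{equation}\label{feedback}
g_k=w_k+\beta_ky_k+\frac{E_{k-1}}{\nu_k}-\frac{d_k}{b_k}=p_k+\frac{E_{k-1}-E_k}{\nu_k}.
\end{equation}
Lemma~\ref{lem:param}(ii) gives $E_{K-1}=0=E_0$ and $\sum_kd_k=v_{K-1}$. So~\eqref{sums} becomes
\[
\sum_{k=1}^K\lambda_ky_k=p_K+v_{K-1},\qquad\sum_{k=1}^K\lambda_kw_k=z_K=\sum_{k=1}^{K-1}\nu_kg_k.
\]
Let $\psi$ be as in Fact~\ref{fact:moreau}. Since $G(0)=0$ and $\nabla G(0)=0$, we have $\psi(0)=\psi^*(0)=0$. As $\sum_{k<K}\nu_k\leq1$, Fact~\ref{fact:moreau} and the convexity of $\psi^*$ bound the left side of~\eqref{abstract} by
\begin{equation}\label{left}
\frac12\norm{p_K}^2+\frac12\norm{z_K}^2+\psi(v_{K-1})+\sum_{k=1}^{K-1}\nu_k\psi^*(g_k).
\end{equation}
Now $g_k\in\partial\psi(s_k)$, and $v_k$ is a convex combination of $v_{k-1}$ and $s_k$. In particular, every $\psi(v_k)$ is finite. Using $b_k\geq\nu_k$ and~\eqref{dk},
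\begin{align*}
B_k\psi(v_k)-B_{k-1}\psi(v_{k-1})&\leq\nu_k\psi(s_k)+(b_k-\nu_k)\big(\psi(s_k)-\psi(v_{k-1})\big)\\
&\leq\nu_k\big(\ip{g_k}{s_k}-\psi^*(g_k)\big)+(b_k-\nu_k)\ip{g_k}{s_k-v_{k-1}}\\
&=\ip{g_k}{d_k}-\nu_k\psi^*(g_k).
\end{align*}
Summing, the last two terms of~\eqref{left} total at most $\sum_{k<K}\ip{g_k}{d_k}$. In view of~\eqref{T}, it remains to prove
\begin{equation}\label{remainder}
\sum_{k=1}^{K-1}\Big(\ip{g_k-p_k}{d_k}-\frac{\norm{d_k}^2}{2A_k}\Big)\leq0.
\end{equation}
Put $\eta_k=1/b_k-1/A_k$, so that $E_k=\nu_k\eta_kd_k$. Lemma~\ref{lem:param}(iii) gives $0\leq A_k\eta_k\leq1$, hence $\eta_k\geq A_k\eta_k^2$. By~\eqref{feedback} and Young's inequality, the $k$th term of~\eqref{remainder} is
\[
\frac{\ip{E_{k-1}}{d_k}}{\nu_k}-\frac{\norm{d_k}^2}{2A_k}-\eta_k\norm{d_k}^2\leq\frac{A_k}{\nu_k^2}\Big(\frac12\norm{E_{k-1}}^2-\norm{E_k}^2\Big).
\]
The factor $A_k/\nu_k^2=r_k/\tau^2$ decreases in $k$, and $E_0=0$. This proves~\eqref{remainder}.
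\end{proof}

\subsection{The function value bound}
\begin{theorem}[global guarantee of OiFB]\label{thm:upper}
Let Assumption~\ref{ass} hold. The output $\hat\pi$ of Algorithm~\ref{alg} satisfies, for every mixture $\pi$,
\[
\Fb(\hat\pi)\leq\Fb(\pi)+\frac{\Gamma_K}2\,\E_\pi\norm{x-x_0}^2.
\]
In particular, $\Fb(\hat\pi)\leq F(x)+\frac12\Gamma_K\norm{x-x_0}^2$ for every $x\in\Rn$.
\end{theorem}
\begin{proof}
Let $\bar y=\sum_k(\lambda_k/\zeta)y_k$ and $\bar w=\sum_k\lambda_kw_k$. The convex function $\frac12\norm\cdot^2-G$ is minimized at $0$, so its value at $\zeta\bar y$ is at most its value at $\bar y$. Since $\rho/\ell=1-\zeta^2$,
\[
\frac{\Fb(\hat\pi)-g(x_0)}\ell=\sum_k\frac{\lambda_k}\zeta\Phi(y_k)+G(\bar y)-\frac{1-\zeta^2}2\norm{\bar y}^2\leq\sum_k\frac{\lambda_k}\zeta\Phi(y_k)+G(\zeta\bar y).
\]
Apply Proposition~\ref{prop:abstract}, then~\eqref{alg:y} and Lemma~\ref{lem:param}(i). For every $y\in\Rn$ this gives
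\begin{align*}
\frac{\Fb(\hat\pi)-g(x_0)}\ell&\leq\sum_k\frac{\lambda_k}\zeta\Big(\Phi(y_k)+\zeta\ip{w_k}{y_k}+\frac{\zeta\beta_k}2\norm{y_k}^2\Big)-G^*(\bar w)\\
&\leq\Phi(y)+\ip{\bar w}y-G^*(\bar w)+\frac{r_0-1}2\norm y^2.
\end{align*}
Take $y=x-x_0$, average over $\pi$, and use the Fenchel-Young inequality at $m(\pi)-x_0$. We obtain
\[
\Fb(\hat\pi)\leq\Fb(\pi)+\frac\rho2\norm{m(\pi)-x_0}^2+\frac{\ell(r_0-1)}2\,\E_\pi\norm{x-x_0}^2,
\]
and Jensen's inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem:const}
(i) Since $\theta<\pi/(2K)$, we have $\cos^K\theta\to1$ as $K\to\infty$. So $K\theta\to\arcsin\zeta$ by~\eqref{theta}, and
\[
\Gamma_K=\rho+\frac{(L+\rho)\arcsin^2\zeta}K+o\Big(\frac1K\Big).
\]
For $\rho=0$ we write $\Gamma_K=L\gamma_K$. Then $\gamma_1=1$, $\gamma_2=9/16$, $\gamma_3\approx0.407$ and $K\gamma_K\to\pi^2/4$.

(ii) For a fixed $x$, the proof needs only that $y_k$ do at least as well as $x-x_0$ in~\eqref{alg:y}. The bound at a solution $x$ therefore persists for weak proximal oracles of the kind studied in~\cite{AHHL,Garber}.
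\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
Throughout this section $x_0=0$, and the hard problems have a global minimizer of norm one. Replacing $F$ by $R^2F(\cdot/R)$ gives any other distance $R$ and multiplies the error by $R^2$.

\subsection{Chains}
Let $\Rn=\R^d\times\R^d$, let $\mu\leq L$ be real, and put
\begin{equation}\label{hardg}
g(x',x'')=\frac L2\norm{x'}^2+\frac\mu2\norm{x''}^2,\qquad\rho=\max\{0,-\mu\}.
\end{equation}
A \emph{frame} consists of orthonormal vectors $e_1,\dots,e_{K+1}$ in the first factor and $e'_1,\dots,e'_{K+1}$ in the second. Let $H_k=\spn\{e_k,e_k'\}$, and let $\Pi_k$ be the orthogonal projector onto $H_k+\dots+H_{K+1}$.

\begin{defn}
A \emph{chain} is a family of unit vectors $y_k=z_{k-1}+\xi_k$, $1\leq k\leq K+1$, specified by their coordinates in a frame, where $z_0=0$, $z_k-z_{k-1}\in H_k$, $\xi_k\in H_k$ and $\xi_{K+1}\neq0$. Its \emph{gap} is
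\[
\Theta=\min\big\{g(x):x\in\conv\{y_1,\dots,y_K\}\big\}-g(y_{K+1}).
\]
\end{defn}
The gap depends neither on the frame nor on $d$. Note that
\begin{equation}\label{tie}
\Pi_k(y_i-y_k)=y_i-y_k\quad\text{for }i>k.
\end{equation}
The next lemma turns a chain into a lower bound. It adapts the resisting oracle of Nemirovski and Yudin~\cite{NY} and the random rotation argument of Woodworth and Srebro~\cite{WS}.

\begin{lemma}\label{lem:chain}
Let $g$ be given by~\eqref{hardg}, and fix a chain with gap $\Theta>0$.

(i) Let $d\geq2K+2$. For every deterministic $K$-step method there are a frame and valid oracle answers for $f=\delta_D$, $D=\{y_1,\dots,y_{K+1}\}$, such that the output satisfies $\ip{m(\pi)}{\xi_{K+1}}=0$. Consequently, either $\Fb(\pi)=\infty$ or $\pi$ uses only $y_1,\dots,y_K$, and
\[
\Fb(\pi)\geq\min F+\Theta.
\]
The same holds if the queries may also be linear minimizations over $D$, or Bregman proximal steps whose kernel is a function of $\norm x$.

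(ii) Let $\varepsilon\in(0,1)$ and let $d$ be sufficiently large. For every randomized $K$-step method there is a continuous semialgebraic $f:\Rn\to\R$, bounded below, such that $F$ has a global minimizer of norm one and, with probability at least $1-\varepsilon$,
\[
\Fb(\pi)\geq\min F+\Theta-\varepsilon.
\]
Here the oracle returns the lexicographically least proximal point.
\end{lemma}
\begin{proof}
(i) Since $D$ lies on the unit sphere, each permitted query asks for a maximizer over $D$ of some linear form $\ip{a_k}\cdot$. On receiving $a_k$, choose $e_k$ and $e_k'$ orthogonal to the earlier frame vectors and to $a_1,\dots,a_k$. Return the best of $y_1,\dots,y_k$, which are now determined. At the end choose $e_{K+1}$ and $e'_{K+1}$ in the same way, with $a_{K+1}=m(\pi)$. Then $\Pi_ka_k=0$ for all $k$. By~\eqref{tie}, $\ip{a_k}{y_i}=\ip{a_k}{y_k}$ for $i>k$, so all answers were valid. Finally, $\ip{y_k}{\xi_{K+1}}$ vanishes for $k\leq K$ and is positive for $k=K+1$. So a mixture on $D$ whose mean is orthogonal to $\xi_{K+1}$ does not use $y_{K+1}$.

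(ii) Put $c=L+2\rho$ and $M=c+4c/\norm{\xi_{K+1}}$. Choose $\delta>0$ and then $\eta\in(0,1]$ with
\[
\delta(K+1)\leq\min\{\Theta,\varepsilon/2\},\qquad4\eta M<\delta,\qquad2c\eta/\norm{\xi_{K+1}}\leq\varepsilon/2.
\]
Define
\[
f_k(x)=\min_{1\leq i\leq k}\big\{\delta i+M\norm{x-y_i}\big\}+\frac\rho2\big(\norm x^2-1\big),\qquad f=f_{K+1}.
\]

\emph{Step 1: a lower estimate of $\Fb$.} Let $i(x)$ attain the minimum in $f(x)$. For a mixture $\pi$ put $\bar y=\E_\pi y_{i(x)}$ and $\Delta=\E_\pi\norm{x-y_{i(x)}}$. Then $\norm{m(\pi)-\bar y}\leq\Delta$. As $\norm{\nabla g}\leq L+\rho$ on the unit ball,
\[
g(m(\pi))\geq g(\bar y)-(L+\rho)\Delta-\frac\rho2\Delta^2.
\]
Also $\norm x^2-1\geq\norm{x-y_i}^2-2\norm{x-y_i}$, so $\E_\pi(\norm x^2-1)\geq\Delta^2-2\Delta$. Therefore
\begin{equation}\label{rounding}
\Fb(\pi)\geq g(\bar y)+\delta\,\E_\pi i(x)+(M-c)\Delta.
\end{equation}
For one-point mixtures this gives $F\geq\min_i\{g(y_i)+\delta i\}=g(y_{K+1})+\delta(K+1)\geq F(y_{K+1})$. So $y_{K+1}$ is a global minimizer, and $\min F\leq g(y_{K+1})+\varepsilon/2$.

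\emph{Step 2: hiding the chain.} Choose the frame uniformly at random. Consider a simulated run in which the $k$th query is answered for $f_k$ instead of $f$, and let $a_{K+1}$ be the mean of its output. Then $a_k$ depends only on the seed and on $e_i,e_i'$ with $i<k$. Conditionally on these, each later frame vector is uniform on the unit sphere of a subspace of dimension at least $d-K$. So the conditional expectation of $\norm{\Pi_ka_k}^2$ is at most $(K+1)\norm{a_k}^2/(d-K)$. By Markov's inequality, the event
\begin{equation}\label{good}
\norm{\Pi_ka_k}\leq\eta\norm{a_k}\quad\text{for all }k\leq K+1
\end{equation}
has probability at least $1-(K+1)^2/(\eta^2(d-K))$. This is at least $1-\varepsilon$ for large $d$, whatever the method.

Assume~\eqref{good}, let $k\leq K$, and put $a=a_k/(1+\rho t_k)$ and $t=t_k/(1+\rho t_k)$. Up to a constant, the proximal objective of $f$ at the $k$th query is the minimum over $i$ of the strongly convex branches
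\[
x\mapsto\delta i+M\norm{x-y_i}+\frac1{2t}\norm{x-a}^2.
\]
The least value of branch $i$ is $\delta i+\chi(\norm{a-y_i})$, where $\chi$ is a Huber function, which is $M$-Lipschitz. For $i>k$ with $y_i\neq y_k$, \eqref{tie} and~\eqref{good} give
\[
\big|\norm{a-y_i}-\norm{a-y_k}\big|=\frac{2|\ip a{y_i-y_k}|}{\norm{a-y_i}+\norm{a-y_k}}\leq\frac{2\eta\norm a\,\norm{y_i-y_k}}{\norm{a-y_i}+\norm{a-y_k}}\leq4\eta.
\]
For the last step, bound the denominator below by $\norm{y_i-y_k}$ if $\norm a\leq2$, and by $\norm a$ otherwise. Since $4\eta M<\delta$, every branch $i>k$ has a larger least value than branch $k$. Thus $f$ and $f_k$ have the same proximal points at this query and the same values there. By induction, the true and simulated runs coincide on the event~\eqref{good}.

\emph{Step 3: the error.} On that event, let $\omega$ be the total weight of the output points with $i(x)=K+1$. Then
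\[
\omega\norm{\xi_{K+1}}=\norm{\Pi_{K+1}\bar y}\leq\eta\norm{m(\pi)}+\Delta\leq\eta+2\Delta.
\]
Moving the weight $\omega$ to $y_1$ displaces $\bar y$ by at most $2\omega$ inside the unit ball, so $g(\bar y)\geq g(y_{K+1})+\Theta-2c\omega$. By~\eqref{rounding} and the choice of $M$ and $\eta$,
\[
\Fb(\pi)\geq g(y_{K+1})+\Theta-\varepsilon/2\geq\min F+\Theta-\varepsilon.
\]
By Fubini's theorem, for some fixed frame this has probability at least $1-\varepsilon$ over the seed.
\end{proof}

\subsection{Exact optimality of OiFB}
\begin{theorem}[exact lower bound]\label{thm:lower}
Let $L>0$, $\rho\geq0$ and $K\geq1$. Then both conclusions of Lemma~\ref{lem:chain} hold with $\mu=-\rho$ and $\Theta=\Gamma_K/2$. Consequently, $\Gamma_K$ is the least $\Gamma$ such that, in every dimension, some $K$-step method guarantees
\[
\Fb(\pi)\leq F(x^*)+\frac\Gamma2\norm{x^*-x_0}^2
\]
for all problems satisfying Assumption~\ref{ass} and all global minimizers $x^*$. This remains true for randomized methods that need only succeed with a fixed positive probability.
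\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:chain}, it suffices to construct a chain with gap $\Gamma_K/2$. For $1\leq k\leq K$ put $c_k=\tau S_k/C_k=1-C_{k-1}/C_k\in[0,1)$. Let $h_1=1$, $h_{k+1}=h_k\sqrt{1-c_k^2}$, $z_0=0$, and
\[
y_k=z_{k-1}+h_ke_k,\quad z_k=z_{k-1}+c_kh_ke_k\quad(1\leq k\leq K),\qquad y_{K+1}=z_K+h_{K+1}e'_{K+1}.
\]
By induction $\norm{z_{k-1}}^2+h_k^2=1$, so this is a chain.

Apply Lemma~\ref{lem:energy} with $\tilde y_k=y_k$. By~\eqref{increments}, its vectors $z_k$ are the present ones, and $p_k=\sum_{i\leq k}\beta_ih_ie_i$. Hence $w_k\in\spn\{e_1,\dots,e_{k-1}\}$, and so $\ip{w_k}{y_k}=\ip{w_k}{z_K}$. By~\eqref{sums}, $\sum_k\lambda_k\ip{w_k}{y_k}=\norm{z_K}^2$. Now~\eqref{energy} and Lemma~\ref{lem:param}(i) give
\begin{equation}\label{pz}
\norm{p_K}^2=\norm{z_K}^2+r_0-1.
\end{equation}
By~\eqref{rot2}, $\beta_{k+1}(1+c_k)=\beta_k$. Thus, for $1\leq k<K$,
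\[
\ip{p_K}{y_{k+1}-y_k}=\beta_{k+1}h_{k+1}^2-\beta_k(1-c_k)h_k^2=0.
\]
Also $p_K/\zeta\in\conv\{y_1,\dots,y_K\}$ by~\eqref{sums}. So $p_K/\zeta$ is the point of least norm in this hull. The hull lies in the first factor, and the minimum of $g$ on it is therefore $L\norm{p_K}^2/(2\zeta^2)=\ell\norm{p_K}^2/2$. On the other hand,
\[
2g(y_{K+1})=L\norm{z_K}^2-\rho\big(1-\norm{z_K}^2\big)=\ell\norm{z_K}^2-\rho.
\]
By~\eqref{pz}, $2\Theta=\ell(r_0-1)+\rho=\Gamma_K$.
\end{proof}

\begin{remark}[regarding the question of Wang and Wang]
The kernels $\alpha\sqrt{1+\norm x^2}+\frac\beta2\norm x^2$ of~\cite[Section 6]{WW} are radial. Lemma~\ref{lem:chain}(i) thus applies to $K$ iterations of BiFRB from the origin, with any deterministic choice of stepsizes and inertial parameters, followed by any averaging. For some convex quadratic $g$ and some finite constraint set in dimension $4K+4$, the error is at least $L\gamma_K/2\sim\pi^2L/(8K)$. This does not conflict with the eventual rates of~\cite[Section 5]{WW}, whose constants depend on the problem.
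\end{remark}

\section{Convergence rates under strong convexity}\label{sec:rate}
In this section $0<\mu<L$, and
\[
\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad\sigma=\frac{2\mu L}{L+\mu}=L(1-q)=\mu(1+q).
\]
Let $g$ be $\mu$-strongly convex with $L$-Lipschitz gradient. We precede OiFB by Tseng's alternating minimization algorithm~\cite{Tseng}, applied here to a nonconvex $f$:
\begin{equation}\label{AMA}
y_k\in\prox_{f/\sigma}\Big(x_{k-1}-\frac1\sigma\nabla g(x_{k-1})\Big),\qquad x_k=\nabla g^*\big(\nabla g(x_{k-1})+\sigma(y_k-x_{k-1})\big).
\end{equation}
This iteration need not contract. But whenever it fails to, it produces a mixture that beats the comparison point, and Theorem~\ref{thm:upper} allows OiFB to compete with that mixture.

\begin{theorem}[exact linear rate]\label{thm:rate}
(i) Let $f$ satisfy Assumption~\ref{ass}(i), let $g$ be as above, and let $\bar q\in(q,1)$. Put $s=\mu^2(\bar q^2-q^2)/(32\sigma L)$ and choose $K_0$ with $\gamma_{K_0}\leq s^2$; this choice depends only on $\kappa$ and $\bar q$. Run $N$ steps of~\eqref{AMA}, and then OiFB from $x_N$ with $\rho=0$ and $K=K_0$. The output satisfies
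\[
(\forall x\in\Rn)\quad\Fb(\hat\pi)\leq F(x)+\frac L2\,\bar q^{\,2N}\norm{x-x_0}^2.
\]

(ii) For every $K\geq1$, both conclusions of Lemma~\ref{lem:chain} hold for the $\mu$-strongly convex quadratic~\eqref{hardg} with some $\Theta\geq\frac\sigma2q^{2K}$.

Hence $q^2$ is the infimum of the dimension-free linear rates, per proximal step, of methods in the sense of Definition~\ref{def:method}.
\end{theorem}
\begin{proof}
(i) Fix $x$ with $f(x)<\infty$. Put $D_k=\norm{\nabla g(x_k)-\nabla g(x)}$, so that $\mu\norm{x_k-x}\leq D_k\leq L\norm{x_k-x}$, and put
\[
\varphi(y)=f(y)-f(x)+\ip{\nabla g(x)}{y-x}.
\]
Let $v=\nabla g(x_{k-1})-\nabla g(x)$. Comparing $y_k$ with $x$ in the proximal step gives
\[
\varphi(y_k)+\ip v{y_k-x_{k-1}}+\frac\sigma2\norm{y_k-x_{k-1}}^2\leq\ip v{x-x_{k-1}}+\frac\sigma2\norm{x-x_{k-1}}^2.
\]
Multiply by $2\sigma$ and add $\norm v^2$:
\begin{equation}\label{contraction}
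2\sigma\varphi(y_k)+D_k^2\leq\norm{v-\sigma(x_{k-1}-x)}^2\leq q^2D_{k-1}^2.
\end{equation}
The last inequality holds because $g^*$ has curvature in $[1/L,1/\mu]$, so that $\mathrm{Id}-\sigma\nabla g^*$ is $q$-Lipschitz. Note that $\sigma\geq\mu$ and $s\leq1/\kappa$.

\emph{Case 1: $D_k\leq\bar qD_{k-1}$ for all $1\leq k\leq N$.} Then $\norm{x_N-x}\leq\kappa\bar q^N\norm{x_0-x}$. Since $\gamma_{K_0}\kappa^2\leq1$, Theorem~\ref{thm:upper} gives the claim.

\emph{Case 2: otherwise.} Let $k\leq N$ be the last index with $D_k>\bar qD_{k-1}$, and put $R=4D_k/(\bar q\mu)$. Then $D_N\leq D_k$, so $\norm{x_N-x}\leq R/4$. Moreover,
\[
\norm{y_k-x}\leq\norm{y_k-x_{k-1}}+\norm{x_{k-1}-x}\leq\frac{D_k+D_{k-1}}\sigma+\frac{D_{k-1}}\mu\leq\frac{3R}4.
\]
By~\eqref{contraction}, $\varphi(y_k)\leq-(1-q^2/\bar q^2)D_k^2/(2\sigma)=-sLR^2$. Let $\pi$ give weight $1-s$ to $x$ and weight $s$ to $y_k$. The descent lemma yields
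\[
\Fb(\pi)\leq F(x)+s\varphi(y_k)+\frac L2s^2R^2\leq F(x)-\frac L2s^2R^2.
\]
Both points of $\pi$ lie within $R$ of $x_N$. By Theorem~\ref{thm:upper}, $\Fb(\hat\pi)\leq\Fb(\pi)+\frac L2\gamma_{K_0}R^2\leq F(x)$.

(ii) Let $a_\pm=\sqrt{(1\pm q)/2}$. Define a chain by $\xi_{K+1}=q^K(a_-e_{K+1}+a_+e'_{K+1})$ and, for $1\leq k\leq K$,
\[
\xi_k=q^{k-1}(a_+e_k+a_-e_k'),\qquad z_k-z_{k-1}=q^{k-1}\big((1-q)a_+e_k+(1+q)a_-e_k'\big).
\]
Then $\norm{\xi_k}=q^{k-1}$ for $k\leq K+1$, and
\[
\norm{z_k-z_{k-1}}^2=\ip{\xi_k}{z_k-z_{k-1}}=q^{2k-2}(1-q^2).
\]
So $\norm{z_k}^2=1-q^{2k}$, and every $y_k=z_{k-1}+\xi_k$ is a unit vector. Let $Q=\nabla^2g$. We have $Q(z_k-z_{k-1})=\sigma\xi_k$ and $\ip{Q\xi_{K+1}}{\xi_{K+1}}=\sigma q^{2K}$. It follows that
\[
\ip{Qy_{K+1}}{y_k}=\sigma(1-q^{2k-2})+\sigma q^{2k-2}=\sigma\qquad(1\leq k\leq K+1).
\]
For $x\in\conv\{y_1,\dots,y_K\}$, the linear term in the expansion of $g$ about $y_{K+1}$ therefore vanishes. Keeping only the component in $H_{K+1}$,
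\[
g(x)-g(y_{K+1})=\frac12\ip{Q(x-y_{K+1})}{x-y_{K+1}}\geq\frac12\ip{Q\xi_{K+1}}{\xi_{K+1}}=\frac\sigma2q^{2K}.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:appl}
\subsection{An exactly optimal conditional gradient method}
Proposition~\ref{prop:abstract} does not depend on how the $y_k$ are produced, so proximal steps can be replaced by linear minimizations. In the next result the output is an ordinary feasible point, and no relaxation is involved.

\begin{corollary}\label{cor:FW}
Let $g$ be convex with $L$-Lipschitz gradient on $\Rn$. Let $X$ be a nonempty compact convex subset of the closed ball with center $x_0$ and radius $R$.

(i) Run Algorithm~\ref{alg} with $\rho=0$, replacing~\eqref{alg:y} by
\[
x_k=x_0+y_k\in\argmin_{x\in X}\ip{\nabla g(x_0)+Lw_k}x.
\]
Then $\bar x=\sum_k\lambda_kx_k\in X$ satisfies $g(\bar x)-\min_Xg\leq\frac12\gamma_KLR^2$.

(ii) Let $n=4K+4$. No deterministic method that knows $g$, $x_0$ and $R$, makes $K$ linear minimizations over $X$, and returns a point of $X$, guarantees a smaller error for all such $g$, all such $X$ and all valid oracle answers.
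\end{corollary}
\begin{proof}
(i) Here $\zeta=1$ and $\sum_k\lambda_k\beta_k=\gamma_K$. Let $\bar w=\sum_k\lambda_kw_k$ and $x_0+y\in X$. By Proposition~\ref{prop:abstract} and $\norm{y_k}\leq R$,
\begin{align*}
g(\bar x)-g(x_0)&\leq\sum_k\lambda_k\ip{\nabla g(x_0)+Lw_k}{y_k}-LG^*(\bar w)+\frac12\gamma_KLR^2\\
&\leq\ip{\nabla g(x_0)}y+L\big(\ip{\bar w}y-G^*(\bar w)\big)+\frac12\gamma_KLR^2\\
&\leq g(x_0+y)-g(x_0)+\frac12\gamma_KLR^2.
\end{align*}

(ii) We may take $x_0=0$ and $R=1$. Use the chain of Theorem~\ref{thm:lower} with $\rho=0$, and $X=\conv D$. The answers in Lemma~\ref{lem:chain}(i) are valid for $X$, and a point of $X$ orthogonal to $\xi_{K+1}$ lies in $\conv\{y_1,\dots,y_K\}$.
\end{proof}

For comparison, the classical Frank-Wolfe estimate~\cite{Jaggi} gives $8LR^2/(K+2)$ on this class, while the optimal error is asymptotic to $\pi^2LR^2/(8K)$. Unlike that method, ours may evaluate $\nabla g$ outside $X$.

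\subsection{Mixtures with few points}
The next result shows that mixtures cannot be avoided, and gives the price of limiting their size. Part (i) is Maurey's sampling argument~\cite{Pisier}.

\begin{proposition}\label{prop:few}
Let $J\geq1$ be an integer.

(i) Under Assumption~\ref{ass}, run OiFB with $f+\frac L{2J}\norm{\cdot-x_0}^2$ in place of $f$. Let $\pi_J$ be the uniform mixture of $J$ independent samples from its output. Then, with $F$ and $\Fb$ formed from the original $f$,
\[
(\forall x\in\Rn)\quad\E\,\Fb(\pi_J)\leq F(x)+\frac12\Big(\Gamma_K+\frac LJ\Big)\norm{x-x_0}^2.
\]
The constant $\Gamma_K+L/J$ tends to $\rho+L/J$ as $K\to\infty$.

(ii) For every $K$, in dimension $4K+4$, no deterministic $K$-step method whose output has at most $J$ points guarantees such a bound with a constant below $\rho+L/J$. For $J=1$ this is the constant $\Gamma_1=L+\rho$ of one forward-backward step.
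\end{proposition}
\begin{proof}
(i) The sample mean has expectation $m(\hat\pi)$ and variance at most $\E_{\hat\pi}\norm{x-x_0}^2/J$. By the descent lemma, $\E\,\Fb(\pi_J)\leq\Fb(\hat\pi)+\frac L{2J}\E_{\hat\pi}\norm{x-x_0}^2$. The right side is the relaxed value of $\hat\pi$ in the modified problem, so Theorem~\ref{thm:upper} applies.

(ii) Apply Lemma~\ref{lem:chain}(i), with $\mu=-\rho$, to the chain $y_k=e_k$ for $k\leq K$ and $y_{K+1}=e'_{K+1}$. Here $\min F=-\rho/2$, while $g\geq L/(2J)$ at every convex combination of at most $J$ of the $e_k$.
\end{proof}

\begin{example}[nonconvex feasibility]
Let $C$ be closed and convex, let $D$ be closed, and suppose that $C\cap D\neq\emptyset$. Take $f=\delta_D$ and $g=\frac12\dist^2(\cdot,C)$, so that $L=1$ and $\rho=0$. After $K$ projections onto each set, OiFB gives a convex combination $\bar x$ of $K$ points of $D$ with
\[
\dist(\bar x,C)\leq\sqrt{\gamma_K}\,\dist(x_0,C\cap D).
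\]
This holds from every starting point and needs no constraint qualification. For the set $D=\{x:\norm x_0\leq r,\ \norm x\leq R\}$ used in~\cite[Section 7]{WW}, the point $\bar x$ has norm at most $R$ and at most $Kr$ nonzero entries.
\end{example}

\section{Conclusions}\label{sec:end}
For the relaxed value~\eqref{relaxed}, compared with the global minimum of~\eqref{problem}, OiFB has the smallest possible dimension-free worst-case error for each prescribed number of proximal steps. When $g$ is convex, dropping the convexity of $f$ changes the optimal order from $1/K^2$ to $1/K$, with constant $\pi^2/8$. When $g$ is strongly convex, the optimal linear rate per proximal step is that of gradient descent. These results concern relaxed values only; we make no claim that the individual points $x_k$ converge or become stationary. Several questions remain:
\begin{itemize}
\item[-] OiFB needs $K$ in advance. What is the best asymptotic constant for a method that does not?
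\item[-] For strongly convex $g$, what is the exact error at each finite $K$? Can the rate of Theorem~\ref{thm:rate} be reached with one evaluation of $\nabla g$ per iteration and none of $\nabla g^*$?
\item[-] Does Corollary~\ref{cor:FW}(ii) extend to randomized methods?
\end{itemize}

\end{document}
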